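# Minimum Cost Input-Output and Control Configuration Co-Design over Shared Networks: A Near-Square-Root Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum cost selection of actuators, sensors and cables that leaves a linear plant without structurally fixed modes. Measurements may be relayed, and each cable is paid for once, however many signals it carries. Let $d$ be the generic rank deficiency of the dynamic matrix, $q$ the number of its strongly connected components, and $N$ the size of the instance. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with approximation ratio $O(q^{1/2+\varepsilon}+d^{1/2+\varepsilon}\log^{O(1/\varepsilon)}N)$. The problem is NP-hard even for irreducible plants ($q=1$). Under the Dense versus Random conjecture, the exponent $1/2$ of $d$ cannot be lowered.

The algorithm rests on a series-parallel decomposition theorem for network flows. It also approximates the fixed-cost $k$-flow problem in arbitrary digraphs within $k^{1/2+\varepsilon}$ times a polylogarithmic factor in the graph size. The best earlier ratio in terms of $k$ known to us is $k$.

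## I. INTRODUCTION

The sensors and actuators of a power grid, a pipeline or a large manufacturing site may lie far apart, and connecting them can cost as much as the devices themselves. Before any gain is computed, the designer has to answer three questions:

- **Q1** Which actuators should be installed?
- **Q2** Which sensors should be installed?
- **Q3** Which cables should be laid to bring the measurements to the actuators?

Pequito, Kar and Pappas [1] posed the joint selection of inputs, outputs and feedback links as one optimization problem, with the absence of structurally fixed modes as its constraint. They proved it NP-hard, and solved it for irreducible dynamic matrices through an optimal assignment. Their example of a communication cost is the length of an optical fiber.

That model charges every sensor-actuator pair separately. A fiber, however, can carry many signals once it has been laid. Pricing each link by its cheapest route can miss the cheapest network by a factor proportional to the number of states (Example 1). In this paper we minimize the cost of the network itself. Sharing turns the assignment problem of [1] into the single-pair capacitated network design problem, so progress on the co-design problem requires a new algorithm for the latter.

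### Related Work

Fixed modes were introduced in [2], and their structural version was characterized in [3]. Following [1], hardness results and approximation algorithms were obtained for input-output selection and for feedback selection with costs that add over links [4], [5], [6]; see also the survey [7]. Relay networks are studied in [8], which gives topological conditions for stabilization, and in [9], which treats structural observability.

In the *fixed-cost $k$-flow* problem, one buys a cheapest set of capacitated arcs that can carry $k$ units from a source to a sink. Successive augmenting paths give ratio $k$. The ratio in [10] is governed by the largest bond of the graph, which can be proportional to the number of arcs. The directed problem is as hard to approximate as Label Cover [11], [12]. A ratio $O(\sqrt{k\log k})$ is known for a bipartite special case [13]. For another special case, the fault-tolerant path problem with $k$ failures, [14] gives ratio $k$. We know of no earlier ratio of the form $k^{1-\delta}$, even with polylogarithmic factors, for arbitrary digraphs.

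We use several known ideas:

- Taking a shortest path whose steps are small flows appears in [14] for one failure.
- Recursion of bounded depth is familiar from directed Steiner problems [15].
- Exponential prices on congested arcs come from [16].
- The link between fixed-cost flows and dense subgraphs underlies the bipartite problem of [13].

The new ingredient is the regrouping argument of Lemma 2.

The contributions are the following. (i) For irreducible plants, co-design over a shared network and fixed-cost flow with polynomially bounded demand reduce to each other. (ii) Every integer flow of value $k=b^h$ can be organized as a series-parallel structure with $h$ levels, at a cost factor $O(\sqrt{bk\log|V|})$. (iii) Such structures can be approximated in polynomial time for fixed $h$. This gives a near-square-root approximation for fixed-cost flow, and for the co-design of arbitrary structural plants.

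Section II states the problem, and Section III collects the background. Section IV presents the results, whose proofs are in the Appendix. Section V gives two examples, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $n$ states, $p$ candidate inputs and $m$ candidate outputs. Only the zero patterns $\bar A,\bar B,\bar C$ are known. An information pattern $\bar K\in\{0,1\}^{p\times m}$ has $\bar K_{ij}=1$ when output $j$ is available to input $i$.

A *fixed mode* is a number that is an eigenvalue of $A+BKC$ for every $K$ with pattern $\bar K$. The system has no *structurally fixed modes* (SFMs) if some realization of $(\bar A,\bar B,\bar C)$ has no fixed mode. Almost every realization can then be stabilized by dynamic compensators that respect $\bar K$.

We are also given a set of *sites* and a set of candidate *cables* between sites. Each cable is either one-way or two-way. Every sensor and every actuator is located at a site. Inputs, outputs and cables have nonnegative integer costs $c_u(i)$, $c_y(j)$ and $c_\ell(e)$.

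A *design* $(\mathcal I,\mathcal J,\mathcal L)$ is a selection of inputs, outputs and cables. Its pattern $\bar K(\mathcal I,\mathcal J,\mathcal L)$ has entry $(i,j)$ equal to one if and only if $i\in\mathcal I$, $j\in\mathcal J$, and the site of input $i$ can be reached from the site of output $j$ along cables of $\mathcal L$.

**$\mathcal P$:** Solve
$$\min_{\mathcal I,\mathcal J,\mathcal L}\ \sum_{i\in\mathcal I}c_u(i)+\sum_{j\in\mathcal J}c_y(j)+\sum_{e\in\mathcal L}c_\ell(e)$$
$$\text{s.t. }\ (\bar A,\bar B,\bar C,\bar K(\mathcal I,\mathcal J,\mathcal L))\text{ has no SFMs.}$$

The problem of [1] is the special case in which every device has its own site and every permitted link is a one-way cable.

We use three parameters:

- $d=n-\rho$, where $\rho$ is the generic rank of $\bar A$;
- $q$, the number of irreducible diagonal blocks of $\bar A$;
- $N\ge2$, the total number of states, devices, sites, cables and nonzero pattern entries.

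Both $d$ and $q$ are at most $n$. We assume that the instance is feasible, which can be tested by selecting everything.

## III. PRELIMINARIES AND TERMINOLOGY

### Computational Complexity

An algorithm has *ratio* $\varrho$ if it always returns a feasible solution of cost at most $\varrho\cdot\mathrm{OPT}$, where OPT is the optimal cost.

**Proposition 1 ([17]).** Consider a digraph with nonnegative arc costs and $q$ ordered pairs of vertices. For every fixed $\varepsilon>0$, the cheapest subgraph containing a path for each pair can be approximated in polynomial time with ratio $O(q^{1/2+\varepsilon})$. ⋄

One lower bound uses the following case of the Dense versus Random conjecture. None of the algorithmic results depends on it.

**Conjecture DvR ([18], [19]).** Fix $0<\beta<\alpha<1$ and $0<\gamma\le1/4$, and let $a=\lfloor\nu^\gamma\rfloor$. No polynomial-time algorithm does both of the following:

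- it accepts every $\nu$-vertex graph in which some $a$ vertices span at least $a^{1+\beta}$ edges;
- it rejects the random graph $G(\nu,\nu^{\alpha-1})$ with probability tending to one. ⋄

### Graph Theory and Structural Systems

The *state digraph* has an edge $x_l\to x_{l'}$ whenever $\bar A_{l'l}=1$. It has $q$ strongly connected components (SCCs). The generic rank $\rho$ is the largest number of its edges having distinct tails and distinct heads.

The *closed-loop digraph* adds the edges $u_i\to x_l$ for $\bar B_{li}=1$, the edges $x_l\to y_j$ for $\bar C_{jl}=1$, and the *feedback edges* $y_j\to u_i$ for $\bar K_{ij}=1$.

**Theorem 1 ([3]).** There are no SFMs if and only if the closed-loop digraph satisfies both conditions below.

a) Every state lies in an SCC that contains a feedback edge.

b) Some family of vertex-disjoint cycles covers all the states. ⋄

Each condition is preserved when a design is enlarged.

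### Fixed-Cost Flow Problem

A *network* is a loopless digraph $(V,E)$ without isolated vertices, with $|E|\ge2$. It has positive integer capacities $\kappa_e$ and nonnegative integer costs $c_e$. A flow $f$ is *feasible* if $0\le f\le\kappa$. It is *acyclic* if its support contains no directed cycle. Its *fixed cost* is
$$c(f)=\sum_{e:\,f_e>0}c_e .$$

The fixed-cost flow problem asks for a feasible $s$–$t$ flow of a given integer value $k$ with least fixed cost. Some optimal flow is integer and acyclic. The *deficit* of an instance is $\max\{0,k-k_0\}$, where $k_0$ is the maximum flow value on the arcs of cost zero. In particular, the deficit is at most $k$.

Suppose that some arcs have been bought, and that an integer maximum flow $f$ on them has value $k-r$ with $r\ge1$. The *residual network* has a forward copy of each arc $e$, with capacity $\kappa_e-f_e$ and cost $c_e$. It also has a reverse copy, with capacity $f_e$ and cost zero. Copies of capacity zero are omitted. Two standard facts hold.

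- **(R1)** For every integer $1\le r'\le r$, the residual network has a feasible acyclic integer flow of value $r'$ and fixed cost at most OPT. To obtain it, subtract $f$ from an optimal integer flow, cancel cycles, and keep $r'$ paths.
- **(R2)** If $g$ is a feasible residual flow of value $\theta$, then buying the forward arcs in its support raises the maximum flow value by at least $\lceil\theta\rceil$.

The next lemma allows flows to be placed in series even when they overlap.

**Lemma 1.** Let $g^1,\dots,g^l$ be feasible flows of value $\theta$, where $g^i$ goes from $v_{i-1}$ to $v_i$ and $v_0\ne v_l$. Then there is a feasible flow $g$ of value $\theta$ from $v_0$ to $v_l$ with $g_e\le\max_i g^i_e$ for all $e$. ⋄

## IV. MAIN RESULTS

We first show that irreducibility no longer makes the problem easy (Theorem 2). We then prove a decomposition theorem for flows (Theorem 3) and turn it into an algorithm (Theorem 4). The approximation of $\mathcal P$ follows (Theorem 5).

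**Theorem 2.** A fixed-cost flow instance with demand $k$ can be transformed, in time polynomial in $k$ and its size, into an instance of $\mathcal P$ with irreducible $\bar A$ and $d=k$. Its devices are free, and its cables are two-way and pairwise disjoint. Solutions convert in both directions without increase in cost. For this class of instances:

(i) $\mathcal P$ is NP-hard.

(ii) Under Conjecture DvR, no polynomial-time algorithm has ratio $d^{1/2-\delta}N^{o(1)}$ for any fixed $\delta>0$. ⋄

The algorithm searches among flows of a special form. Fix an integer $b\ge2$. We define *$j$-segments* and *$j$-strands* between distinct vertices by induction on $j\ge0$. Each has a *load*, which is a vector indexed by the arcs, and a *weight*.

- A *trunk* is a $j$-segment that consists of one arc $e$ with $\kappa_e\ge b^j$. Its load is $b^j$ on $e$ and zero elsewhere. Its weight is $c_e$.
- For $j\ge1$, a *bundle* is a $j$-segment that consists of $b$ many $(j-1)$-strands with common endpoints, whose loads sum to at most $\kappa$.
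- A *$j$-strand* is a sequence of $j$-segments whose endpoints form a simple path.

The load and weight of a bundle or a strand are the sums of those of its parts. Thus a $0$-strand is a path, and the load of a $j$-segment is a feasible flow of value $b^j$. The weight pays for an arc once in every trunk in which it occurs, at any level. The *trunks and bundles of a $j$-strand* always mean its own $j$-segments.

**Lemma 2.** Let $f$ be a feasible acyclic $s$–$t$ flow, let $\Lambda=\ln(|V|+1)$, and let $R$ be a positive multiple of $b$. Suppose that $R$ many $j$-strands from $s$ to $t$ have total load at most $f$, and that their bundles have total weight $W$. Then there are $R/b$ many $(j+1)$-strands from $s$ to $t$, with the same total load, whose bundles have total weight at most
$$W+4\sqrt{bR\Lambda}\;c(f).$$
⋄

**Theorem 3.** Let $h\ge1$. Every feasible acyclic integer $s$–$t$ flow $f$ of value $b^h$ is the load of an $h$-strand of weight at most $15\sqrt{b^{h+1}\Lambda}\;c(f)$. ⋄

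The parts of a bundle compete for capacity, so they cannot be optimized separately. Algorithm 1 coordinates them with prices $\pi\in\mathbb Q_{\ge0}^E$. Define the *score* of a flow $g$, and of a strand or segment $\sigma$, by
$$S_\pi(g)=c(g)+\sum_e\pi_eg_e,\qquad S_\pi(\sigma)=\mathrm{weight}(\sigma)+\sum_e\pi_e\,\mathrm{load}_e(\sigma).$$
For a fixed depth $h$, put
$$\Gamma=\lceil\log_2|E|\rceil+3^h,\qquad\theta_j=(b/\Gamma)^j.$$

---

**Algorithm 1:** $\mathrm{FLOW}_j(v,w,\pi)$, for $0\le j\le h$

**Input:** Distinct vertices $v,w$ and prices $\pi$.

**Output:** A feasible flow of value $\theta_j$ from $v$ to $w$, or failure.

**1.** For each arc $e$ with $\kappa_e\ge b^j$, record as a *candidate* the flow that sends $\theta_j$ along $e$.

**2.** If $j\ge1$, do the following for every ordered pair $v'\neq w'$ and every $P\in\{1,2,4,\dots\}$ with $P\le2\sum_e\kappa_e(c_e+\pi_e)$.

- Set $\omega_e=1$ for all $e$.
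- Repeat $b$ times: set
$$\pi'_e=\pi_e+\frac{P\,\omega_e}{\kappa_e\sum_{e'}\omega_{e'}},$$
compute $g=\mathrm{FLOW}_{j-1}(v',w',\pi')$, and multiply each $\omega_e$ by $1+g_e/\kappa_e$.
- If no call fails and the sum $\hat g$ of the $b$ flows satisfies $\hat g\le\Gamma\kappa$, record $\hat g/\Gamma$ as a candidate.

**3.** Regard each candidate $g$ as an edge from its source to its sink, with length $S_\pi(g)$. Find a shortest path from $v$ to $w$, and fail if there is none. Combine the candidates on this path by Lemma 1, and return the result.

---

**Lemma 3.** Assume $c_e\ge1$ for all $e$. If $\sigma$ is a $j$-strand from $v$ to $w$ with $j\le h$, then $\mathrm{FLOW}_j(v,w,\pi)$ returns a feasible flow of value $\theta_j$ and score at most $3^jS_\pi(\sigma)$. For fixed $h$, the running time is polynomial in $b$ and the input length. ⋄

Repeated use of Algorithm 1 in residual networks gives part (i) of the next theorem. Part (ii) uses a single level and needs no prices.

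**Theorem 4.** The fixed-cost flow problem in an arbitrary digraph, with deficit $d\ge1$, has deterministic polynomial-time algorithms with the following ratios:

(i) $O\big(d^{\frac12+\frac1{2h}}\log^{h+\frac12}|E|\big)$, for every fixed integer $h\ge1$;

(ii) $O\big(d^{2/3}\log^{1/3}|E|\big)$, using only shortest paths and ordinary maximum and minimum cost flows. ⋄

**Theorem 5.** For every fixed integer $h\ge1$, problem $\mathcal P$ has a deterministic polynomial-time algorithm with ratio
$$O\Big(q^{\frac12+\frac1{2h}}+d^{\frac12+\frac1{2h}}\log^{h+\frac12}N\Big).$$
For irreducible $\bar A$, the algorithm of Theorem 4(ii) also gives ratio $O(1+d^{2/3}\log^{1/3}N)$. ⋄

In particular, if $N$ is polynomially bounded in $n$, then $\mathcal P$ can be approximated within $O(n^{1/2+\varepsilon})$ for every fixed $\varepsilon>0$. The constants and the degree of the running time depend on $h$.

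**Remark 1.** Theorem 4 covers undirected networks: replace each edge by two opposite arcs, of which an acyclic flow uses at most one. It also covers the fault-tolerant path problem [14]. Surviving $k$ failures is the same as carrying $k+1$ units, with capacity $1$ on vulnerable arcs and $k+1$ on safe arcs. Part (ii) improves on the ratio $k$ once $k$ exceeds a constant multiple of $\log|E|$. For smaller $k$ we claim no improvement. ⋄

## V. AN ILLUSTRATIVE EXAMPLE

### Example 1

Let the state digraph be a star with center $x_0$, leaves $x_1,\dots,x_{d+1}$, and edges in both directions. It is irreducible and has deficiency $d$; assume $d\ge3$.

For $i\le d$, leaf $x_i$ has a free sensor at site $P_i$ and a free actuator at site $Q_i$. There are two further sites $P_0$ and $Q_0$. All cables are one-way:

- $P_i\to Q_i$ costs $1$, for $1\le i\le d$;
- $P_i\to P_0$ and $Q_0\to Q_i$ cost $0$, for $1\le i\le d$;
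- $P_0\to Q_0$ costs $2$.

Any cycle cover pairs $x_{d+1}$ with $x_0$, so all $d$ sensors and all $d$ actuators are needed. If each link is priced by its cheapest route, the assignment of [1] selects the $d$ private cables, at cost $d$. The optimum of $\mathcal P$ is $2$.

The optimal design is a $1$-strand. A free bundle gathers the signals at $P_0$, the trunk $P_0\to Q_0$ carries them, and a second free bundle distributes them. A $1$-strand that avoids $P_0\to Q_0$ needs $b$ private cables. Hence, once $d$ is large enough that $b\ge3$, the algorithm of Theorem 4(ii) finds the optimum in its first round.

### Example 2

The square root in Theorem 3 is necessary. Take vertices $s,t,v_1,\dots,v_r,w_1,\dots,w_r$. The arcs $s\to v_i$ and $w_l\to t$ have cost $1$ and capacity $r$. Every arc $v_i\to w_l$ has cost $0$ and capacity $1$. The maximum flow $f$ has value $k=r^2$ and fixed cost $2r$.

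Every $j$-strand from $s$ to $t$ has weight at least $b^j$. Suppose first that some $v_i$ is an endpoint of one of its segments. By Lemma 1, its support carries $b^j$ units from $v_i$ to $t$, and so contains $b^j$ different arcs into $t$. The case of an endpoint $w_l$ is symmetric. Otherwise the strand is a single bundle, and the claim follows by induction on $j$.

For $k=b^h$, every $h$-strand from $s$ to $t$ therefore weighs at least $k=\frac12\sqrt k\,c(f)$.

## VI. CONCLUSIONS AND FURTHER RESEARCH

When cables are shared, the co-design of irreducible plants becomes a fixed-cost flow problem whose deficit is at most the rank deficiency $d$ of the dynamics. A series-parallel decomposition of flows gives an approximation ratio whose exponent in $d$ is arbitrarily close to $1/2$, up to polylogarithmic factors in the instance size. This exponent is optimal under Conjecture DvR. For reducible plants, the ratio has an additional term $q^{1/2+\varepsilon}$, which we do not claim to be optimal.

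We leave two questions open. The first is whether the polylogarithmic factors can be removed. The second is whether the irreducible problem can be solved exactly in polynomial time for every fixed $d$.

## APPENDIX

### Proof of Lemma 1

Give each arc the capacity $\max_i g^i_e$, which is at most $\kappa_e$. A vertex set that contains $v_0$ but not $v_l$ contains $v_{i-1}$ but not $v_i$ for some $i$. The flow $g^i$ shows that its outgoing capacity is at least $\theta$. The max-flow min-cut theorem gives $g$. ∎

### Proof of Theorem 2

*Construction.* We may assume $\kappa_e\le k$ for all $e$. The plant has the following states and edges.

- For each $v\in V$, there is a set $X_v=\{x_{v,1},\dots,x_{v,k}\}$ of states with self-loops.
- There are states $z_1,\dots,z_k$, with edges $x_{t,l}\to z_l\to x_{s,l}$.
- There are two states $o$ and $o'$. The state $o$ has edges to and from every other state, and $o'$ has no further edges.

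For each arc $e=(v,w)$, create two sites joined by a two-way cable of cost $c_e$. The first site holds $\kappa_e$ sensors, each measuring all of $X_v$. The second holds $\kappa_e$ actuators, each driving all of $X_w$.

The state $o$ makes $\bar A$ irreducible. The self-loops and the cycle $(o,o')$ show that $d\le k$. The $2k+1$ states in $X_t\cup\{z_1,\dots,z_k,o'\}$ have all their in-neighbors among the $k+1$ states in $X_t\cup\{o\}$. Hence $d=k$.

*From a design to a flow.* Take a cycle cover as in Theorem 1-b). It must contain the cycle $(o,o')$. Let $f_e\le\kappa_e$ be the number of its feedback edges on the cable of $e$. The cycles enter each $X_v$ as often as they leave it. Besides feedback edges, they use exactly $k$ edges entering $X_s$ and $k$ edges leaving $X_t$, namely those through the $z_l$. Thus $f$ is a flow of value $k$ supported on arcs whose cables were selected.

*From a flow to a design.* Take an integer acyclic flow of value $k$ within the support of the given flow, and split it into $k$ paths. Select its cables and all devices. Realize the $l$th path on the states $x_{v,l}$, with its own sensor and actuator on each arc, and close it through $z_l$. Cover the other states by self-loops and by $(o,o')$. This gives condition b). Condition a) holds because $\bar A$ is irreducible and a feedback edge lies on one of these cycles.

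*A family of flow instances.* Take a graph with an orientation of its edges, and a demand $k$. For each vertex $v$, create arcs $s\to v'$ and $v''\to t$ with cost $1$ and capacity $k$. For each oriented edge $(v,w)$, create an arc $v'\to w''$ with cost $0$ and capacity $1$. A set of $a$ vertices spanning at least $k$ edges gives a flow of fixed cost at most $2a$. A flow of fixed cost $z$ gives at most $z$ vertices spanning at least $k$ edges.

*(i)* Take a bipartite graph, oriented from one side to the other, and $k=a^2$. The optimum is at most $2a$ exactly when the graph contains $K_{a,a}$. Deciding this is NP-complete [20].

*(ii)* Choose $\beta\in(0,1)$ with $\beta/(1+\beta)>1/2-\delta$, and choose $\alpha\in(\beta,1)$. Put
$$\gamma=\frac{1-\alpha}4,\qquad D=\lceil1/\gamma\rceil,\qquad a=\lfloor\nu^\gamma\rfloor,\qquad k=\lceil a^{1+\beta}\rceil\le\nu^{2\gamma}.$$
Graphs with fewer than $k$ edges are rejected at once. In the dense case, $\mathrm{OPT}\le2a\le2k^{1/(1+\beta)}$.

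In the random case the edge probability is $\nu^{-4\gamma}$. For $1\le z\le\nu^{2\gamma}$, the probability that some $z$ vertices span at least $Dz$ edges is at most
$$\nu^z\Big(\frac{\mathrm e\,z\,\nu^{-4\gamma}}{2D}\Big)^{Dz}\le\big(\nu^{1-2\gamma D}\big)^z\le\nu^{-z}.$$
Summing over $z$ shows that $\mathrm{OPT}\ge k/D$ with probability tending to one.

Since $d=k$ and $N=k^{O(1)}$, an algorithm with ratio $d^{1/2-\delta}N^{o(1)}$ would return a cost below $k/D$ in the dense case, for large $\nu$. It would distinguish the two cases, contradicting the conjecture. ∎

### Proof of Lemma 2

Order $V$ topologically with respect to the support of $f$. Write $\Phi=c(f)$. Let $\Phi[v,w)$ be the total cost of the support arcs whose tails lie in the interval $[v,w)$ of this order. Put
$$G=\Big\lceil\sqrt{R\Lambda/b}\,\Big\rceil,\qquad\tau=bG.$$

Form a multigraph $M$ on $V$ with one edge for each $j$-segment of each given strand. An edge that comes from a trunk on $e$ is called a *copy* of $e$. All edges go forward in the order, and in-degree equals out-degree except at $s$ and $t$. Hence $M$ is a union of $R$ edge-disjoint $s$–$t$ paths. Every path in $M$ is a $j$-strand.

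We proceed in $R/b$ rounds. Each round removes $b$ edge-disjoint $s$–$t$ paths from $M$ and arranges their edges into one $(j+1)$-strand. The remaining multigraph is again a union of edge-disjoint $s$–$t$ paths. Every edge is used exactly once, so the total load is unchanged. It is at most $f\le\kappa$, so all capacity conditions in the definition of segments hold.

The weight of the new bundles is $W$ plus the cost of the copies placed inside them. It remains to describe the rounds and to bound that cost.

*One round.* At the start of a round, call an arc *heavy* if $M$ has at least $\tau$ copies of it, and *light* otherwise. Call a vertex *heavy* if it is $t$ or has out-degree at least $\tau$ in $M$. Both ends of a heavy arc are heavy.

If $s$ is not heavy, fewer than $\tau$ paths remain, and every arc is light. We then make any $b$ of those paths into a single bundle.

Otherwise we build a strand from $s$ to $t$ by moving from one heavy vertex to a later one. Let $v\ne t$ be the current vertex. If a heavy arc leaves $v$, merge $b$ of its copies into one trunk and move to its head. If none does, apply the following claim, make its $b$ paths into a bundle, and move to $w$.

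**Claim.** *Let $v\ne t$ be heavy, and suppose that no heavy arc leaves $v$. There are a later heavy vertex $w$ and $b$ edge-disjoint paths of $M$ from $v$ to $w$ on which the copies of heavy arcs have total cost at most*
$$\frac{b\Lambda}{G}\Big(\Phi[v,w)+\frac{\Phi}{|V|}\Big).\tag{1}$$

*Proof of the claim.* At least $\tau$ paths of a decomposition of $M$ pass through $v$. Take the parts from $v$ to $t$ of exactly $\tau$ of them, and call these paths *live*.

Visit the heavy vertices after $v$ in order. While at least $b$ live paths pass through the visited vertex, choose $b$ of them, cut them off there, and declare them a *group*. They are then no longer live. All remaining live paths meet at $t$, so exactly $G$ groups are formed. Let their endpoints be $w_1\le\dots\le w_G$. Let $\beta_i$ be the total cost of the copies of heavy arcs in group $i$.

Fewer than $b$ live paths leave any visited vertex. The tail of a heavy arc on these paths is such a vertex, because no heavy arc leaves $v$. So the groups together contain fewer than $b$ copies of each heavy arc, and
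$$\beta_1+\dots+\beta_i\le b\,\Phi[v,w_i)\qquad(1\le i\le G).$$
Set $Y_0=b\Phi/|V|$ and $Y_i=Y_{i-1}+\beta_i$. Then
$$Y_i\le b\Big(\Phi[v,w_i)+\frac\Phi{|V|}\Big)\le(|V|+1)Y_0.\tag{2}$$

Suppose that every group exceeds the bound (1). By the first inequality in (2), $Y_i-Y_{i-1}>(\Lambda/G)Y_i$. Hence $Y_{i-1}<\exp(-\Lambda/G)\,Y_i$ for every $i$. It follows that
$$Y_0<\exp(-\Lambda)\,Y_G=\frac{Y_G}{|V|+1},$$
which contradicts (2). This proves the claim.

*Total cost.* The segments built in one round occupy disjoint intervals $[v,w)$. They therefore use distinct edges of $M$, and there are at most $|V|$ of them. Summing (1), the copies of heavy arcs placed in bundles cost at most $2b\Lambda\Phi/G$ per round. Over all $R/b$ rounds they cost at most
$$\frac{2R\Lambda}{G}\,\Phi\le2\sqrt{bR\Lambda}\;\Phi.$$

When an arc first becomes light, fewer than $\tau$ copies of it remain, and no copies are ever added. Hence the copies used while their arc is light cost, over all rounds, at most
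$$\tau\Phi\le\big(b+\sqrt{bR\Lambda}\big)\Phi\le2\sqrt{bR\Lambda}\;\Phi.$$
Here we used $R\ge b$ and $\Lambda\ge1$. Adding the two bounds proves the lemma. ∎

### Proof of Theorem 3

Split $f$ into $b^h$ unit paths. These are $0$-strands without bundles. Apply Lemma 2 with $R=b^h,b^{h-1},\dots,b$. The result is one $h$-strand with load $f$. Its bundles have total weight at most
$$4\sqrt{b^{h+1}\Lambda}\;c(f)\sum_{j\ge0}b^{-j/2}\le14\sqrt{b^{h+1}\Lambda}\;c(f).$$
Its trunks are distinct arcs in the support of $f$, and add at most $c(f)$. ∎

### Proof of Lemma 3

We use induction on $j$. Every candidate is a feasible flow of value $\theta_j$. The flow returned in Step 3 is bounded arc by arc by the sum of the candidates on the path. Its score is therefore at most the length of that path. So it suffices to show that each $j$-segment of score $Z$ has a candidate with the same endpoints and score at most $3^jZ$.

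For a trunk, Step 1 supplies the candidate, since $\theta_j\le b^j$. This also settles the case $j=0$.

Consider a bundle made of strands $\sigma_1,\dots,\sigma_b$. Its weight is at least $1$ and at most $\sum_ec_e\,\mathrm{load}_e$, and its load is at most $\kappa$. Hence
$$1\le Z\le\sum_e\kappa_e(c_e+\pi_e).$$
Step 2 thus tries its endpoints with some $P$ satisfying $Z\le P\le2Z$.

In each of the $b$ repetitions, the bound on the load of the bundle gives
$$\sum_{i=1}^bS_{\pi'}(\sigma_i)\le Z+P.$$
Apply the induction hypothesis to the $\sigma_i$ of least score. The call succeeds, and its output $g$ satisfies
$$S_\pi(g)+P\,\frac{\sum_e\omega_eg_e/\kappa_e}{\sum_e\omega_e}=S_{\pi'}(g)\le\frac{3^{j-1}(Z+P)}b.\tag{3}$$

Since $P\le2Z$, inequality (3) gives $S_\pi(g)\le3^jZ/b$. Summing over the repetitions, $S_\pi(\hat g/\Gamma)\le3^jZ$.

Since $Z\le P$, inequality (3) also shows that each repetition multiplies $\sum_e\omega_e$ by at most $1+2\cdot3^{j-1}/b$. Moreover, $1+z\ge2^z$ for $0\le z\le1$. At the end, therefore,
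$$2^{\hat g_e/\kappa_e}\le\omega_e\le|E|\exp(2\cdot3^{j-1}).$$
This gives $\hat g_e/\kappa_e\le\log_2|E|+3^j\le\Gamma$, so $\hat g/\Gamma$ is recorded as a candidate.

*Running time.* By the integrality of maximum flows, all flows at level $j$ can be taken to be integer multiples of $\Gamma^{-j}$. Each $\omega_e$ is a product of at most $b$ rational numbers of polynomial length. Each price is the initial price plus at most $h$ increments. Hence all numbers have polynomial length, and each call makes polynomially many recursive calls. The depth of the recursion is at most $h$. ∎

### Proof of Theorem 4

Suppose first that $d>|E|^2$. Let $c^*$ be the least number for which the arcs of cost at most $c^*$ can carry the demand, and buy those arcs. Since $c^*\le\mathrm{OPT}$, the ratio is at most $|E|<\sqrt d$.

Now assume $d\le|E|^2$. Buy all arcs of cost zero, and proceed in rounds. In each round, let $r\ge1$ be the missing flow value and work in the residual network. By (R2), each round described below lowers $r$, so there are at most $d$ rounds. Note that $\mathrm{OPT}\ge1$ and $\Lambda=O(\log|E|)$.

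*(i)* If $r<2^h$, buy a cheapest residual $s$–$t$ path. By (R1), it costs at most OPT. There are fewer than $2^h$ such rounds.

Otherwise put $b=\lfloor r^{1/h}\rfloor\ge2$, so that $r/2^h\le b^h\le r$. Let $\mu\le2|E|$ be the number of residual arcs. Replace each residual cost $c_e$ by $\mu c_e+1$. By (R1), there is a feasible acyclic integer flow of value $b^h$ whose modified fixed cost is at most
$$\mu\,\mathrm{OPT}+\mu\le2\mu\,\mathrm{OPT}.$$

Write $\lambda=\frac12+\frac1{2h}$. By Theorem 3 and Lemma 3, $\mathrm{FLOW}_h(s,t,0)$ returns a feasible flow of value at least $r/(2\Gamma)^h$. Its fixed cost, in the original costs, is at most
$$30\cdot3^h\sqrt\Lambda\;r^\lambda\,\mathrm{OPT}.$$
Buy its forward arcs.

Let $\Gamma_0=\lceil\log_2(2|E|)\rceil+3^h$, which bounds $\Gamma$ in every round, and let $\xi=(2\Gamma_0)^{-h}$. Each of these rounds multiplies $r$ by at most $1-\xi$. Since $\lambda\ge1/2$, the sum of $r^\lambda$ over them is at most
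$$\frac{d^\lambda}{1-\sqrt{1-\xi}}\le\frac{2d^\lambda}{\xi}.$$
The total cost is $O(d^\lambda\log^{h+1/2}|E|)\cdot\mathrm{OPT}$.

*(ii)* Put $b=\max\{1,\lfloor(r/\Lambda)^{1/3}\rfloor\}$. If $b=1$, buy a cheapest residual path, at cost at most OPT.

Otherwise let $R=b\lfloor r/b\rfloor\ge r/2$. Take the flow of value $R$ given by (R1), split it into unit paths, and apply Lemma 2 once. The trunks of each resulting strand weigh at most OPT. By averaging over the $R/b$ strands, some $1$-strand has weight at most
$$\Big(1+4\sqrt{b^3\Lambda/R}\Big)\mathrm{OPT}\le7\,\mathrm{OPT}.$$

A lightest $1$-strand can be computed exactly. A lightest bundle between two vertices is an ordinary minimum cost integer flow of value $b$, with cost $c_e$ per unit. A lightest strand is then a shortest path over trunks and these bundles. By Lemma 1, its support carries a feasible flow of value $b$. Buy its forward arcs.

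Every round costs at most $7\,\mathrm{OPT}$ and lowers $r$ by at least $\frac12(r/\Lambda)^{1/3}$. Halving $r$ thus takes $O(r^{2/3}\Lambda^{1/3})$ rounds. Summing over successive halvings gives $O(d^{2/3}\Lambda^{1/3})$ rounds in total. ∎

### Proof of Theorem 5

We compute one design for each condition of Theorem 1 and return their union.

*Condition b).* Build a network whose vertices are $s$, $t$, two copies $x^+,x^-$ of each state, the devices, and the sites. Its arcs are as follows.

- The arcs $s\to x^+$ and $x^-\to t$, for every state $x$, have capacity $1$ and cost $0$.
- Each plant edge $x\to x'$, $x\to y_j$ or $u_i\to x$ gives an arc $x^+\to x'^-$, $x^+\to y_j$ or $u_i\to x^-$, respectively, with capacity $1$ and cost $0$.
- An arc from $y_j$ to its site has capacity $1$ and cost $c_y(j)$. An arc from the site of $u_i$ to $u_i$ has capacity $1$ and cost $c_u(i)$.
- Each permitted direction of a cable $e$ gives an arc with capacity $n$ and cost $c_\ell(e)$.

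The demand is $n$. The arcs $x^+\to x'^-$ allow a flow of value $n-d$ at cost zero, so the deficit is at most $d$.

Consider a cycle cover for an optimal design. Each state is followed by a next state, either directly or through one sensor and one actuator. Route one unit for each such pair of states, using a simple path of selected cables for each feedback edge. After opposite flows on two-way cables are canceled, this is a feasible flow of value $n$ with fixed cost at most OPT.

Conversely, an integer acyclic flow of value $n$ splits into $n$ paths. They use every $x^+$ and every $x^-$ exactly once, and each device at most once. Select the devices and cables on these paths. The paths define a permutation of the states, whose cycles give vertex-disjoint cycles in the closed-loop digraph. So condition b) holds, at a cost no larger than the fixed cost of the flow.

If the deficit is zero, this design is free. Otherwise Theorem 4 gives one of cost $O(d^{\frac12+\frac1{2h}}\log^{h+\frac12}N)\cdot\mathrm{OPT}$, or of cost $O(d^{2/3}\log^{1/3}N)\cdot\mathrm{OPT}$.

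*Condition a).* In the same network, delete $s$ and $t$, identify $x^+$ with $x^-$, and ignore capacities. Take two copies of this digraph, numbered $0$ and $1$. For each arc $u_i\to x$, add a free arc from $u_i$ in copy $0$ to $x$ in copy $1$. Choose one state in each SCC of the state digraph, and require a path from its copy $0$ to its copy $1$.

In an optimal design, each chosen state lies on a closed walk through a feedback edge. Replace the feedback edges by cable paths, and change copy at the first arc from an actuator to a state. This gives the required paths. Their union costs at most $4\,\mathrm{OPT}$, because an item occurs in at most two copies and two directions.

Conversely, each required path projects to a closed walk through the chosen state that visits an actuator. Every excursion of this walk away from the states passes through a sensor, a path of cables, and an actuator. Once these items are selected, the chosen state lies in an SCC with a feedback edge. The same then holds for its whole SCC in the state digraph.

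Proposition 1 therefore gives a design that satisfies condition a) at cost $O(q^{\frac12+\frac1{2h}})\cdot\mathrm{OPT}$. For $q=1$ this step is one shortest path computation. The union of the two designs satisfies both conditions, and its cost is at most the sum of their costs. ∎
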